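# Optimality and Limits of Moment-Based BER and Outage Probability Approximations for LMMSE Detectors on Correlated MIMO Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The outage probability and the Bit Error Rate (BER) of the linear MMSE receiver are often approximated by fitting a generalized Gamma law to three asymptotic moments of the output Signal-to-Noise Ratio (SNR). This paper determines how far that method can be improved, in the worst case, on receive-correlated Rayleigh channels. The numbers of antennas $N$ and of interferers $K$ are large and comparable, while the powers, the input SNR and the norm of the correlation matrix are bounded. The fit has outage error $O(K^{-1})$ and BER error $O(K^{-2})$. We prove that no function of the first $\kappa K$ asymptotic moments improves either order, for some constant $\kappa>0$. The proof constructs two channels that share all these moments but perform differently. At a fixed threshold in the lower tail, the best error on the logarithm of the outage probability from $m\le\kappa K$ asymptotic moments has exact order $1+Kr^m/m^2$, with an explicit $r<1$.

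**Index Terms:** Large random matrices, correlated channels, outage probability, BER, generalized Gamma approximation, minimax lower bounds, equal-weight quadrature.

## I. Introduction

The performance of the Linear Minimum Mean-Square Error (LMMSE) receiver on a Multiple-Input Multiple-Output (MIMO) channel is governed by the law of its output SNR. In large systems this SNR is close to a deterministic value [2] and has Gaussian fluctuations [3], [4]. Since the Gaussian law is inaccurate at moderate sizes, Li, Paul, Narasimhan and Cioffi [5] replaced it by a generalized Gamma law fitted to three asymptotic moments. Kammoun, Kharouf, Hachem and Najim [1] computed these moments for general receive correlation and tested the fit by simulation.

One may hope to do better with another family of laws, or with more moments. The closest earlier work is that of Moustakas and Kazakopoulos [6]. They derived saddle point formulas from the full correlation and power profiles, and observed that the generalized Gamma law is inaccurate in the tails. To our knowledge, no lower bound for arbitrary approximations built on the asymptotic moments has been given.

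We show that three asymptotic moments already give the best order of error for the distribution function, and that two do so for the BER. This remains true against rules that use $\kappa K$ moments. The reason is that interference can be disguised as antenna correlation. The disguise preserves linearly many asymptotic moments, but it removes randomness that contributes to the variance of the SNR. Additional moments do help in the lower tail, and we find how many are needed there, up to an additive constant. All results are for large $K$ under the boundedness assumptions of Section IV-A.

Several tools are borrowed. The Gaussian calculus is that of [7]. The Laplace transform identity (11) and a formula of the type (14) appear in [6]; we prove the uniform version that we need. Equal-weight quadratures come from Kane [8] and Gilboa and Peled [9]. Spectra with matching moments are a known device for showing limits of spectrum estimation [10], [11]. The main new step is the construction in Section V-A.

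*Paper organization*

Section II gives the model and Section III defines the approximations. Section IV states the results. Section V describes the examples behind the lower bounds. The proofs are in the appendices.

## II. System Model and SNR Expression

A base station with $N$ antennas receives a user of unit power and $K$ interferers with powers $p_k\ge0$:
$$
\mathbf r=\frac1{\sqrt K}\boldsymbol\Psi^{1/2}\Big(\mathbf w_0s_0+\sum_{k=1}^K\sqrt{p_k}\,\mathbf w_ks_k\Big)+\mathbf n .
$$
The $\mathbf w_k$ are independent standard complex Gaussian vectors, $\boldsymbol\Psi$ is the receive correlation matrix, and the noise has covariance $\rho\mathbf I$.

Let $\mathbf D=\mathrm{diag}(d_1,\dots,d_N)$ contain the eigenvalues of $\boldsymbol\Psi/\rho$, and let $\mathbf P=\mathrm{diag}(p_1,\dots,p_K)$. We call $(\mathbf D,\mathbf P)$ a *channel*. By [1, Sec. II], the output SNR is
$$
\beta=\frac1K\mathbf z^*\mathbf M\mathbf z,\qquad
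\mathbf M=\mathbf D^{1/2}\big(\mathbf I+\mathbf D^{1/2}\mathbf W\mathbf D^{1/2}\big)^{-1}\mathbf D^{1/2},\qquad
\mathbf W=\frac1K\mathbf Z\mathbf P\mathbf Z^*, \tag{1}
$$
where $\mathbf z$ and the $N\times K$ matrix $\mathbf Z$ have independent standard complex Gaussian entries.

The outage probability is $\mathbb P(\beta\le x)$. As in [1], the BER is defined as $\mathbb E\psi(\beta)$, where $\psi(x)=Q(\sqrt x)$. We write $\Phi=1-Q$ and $\phi$ for the standard normal distribution function and density.

## III. Moment-Based BER and Outage Probability Approximations

### A. Asymptotic moments

Put $c=N/K$ and suppose $\|\mathbf D\|\le L$. Let $\mu$ give mass $1/K$ to each $d_i$, and define
$$
g(u)=\int\frac{\lambda\,\mu(d\lambda)}{1+u\lambda},\qquad U(x)=\frac1K\sum_{k=1}^K\frac{p_k}{1+p_kx}. \tag{2}
$$
For $s\ge0$, let $\delta(s)$ be the unique positive solution of
$$
\delta=g\big(s+U(\delta)\big). \tag{3}
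$$
This is the Marčenko–Pastur equation [12]. There is a positive measure $\nu$ of mass $c$ on $[0,L]$ such that
$$
\delta(s)=\int\frac{\lambda\,\nu(d\lambda)}{1+s\lambda}. \tag{4}
$$
These facts hold for any measure $\mu$ of mass $c$ on $[0,L]$ not concentrated at $0$, and any bounded power distribution (see Appendix I-B). We call such a pair a *model*.

The $j$th *asymptotic moment* is
$$
k_j=(-1)^{j-1}\delta^{(j-1)}(0)=(j-1)!\int\lambda^j\,\nu(d\lambda). \tag{5}
$$
We shall see that $k_j/K^{j-1}$ is the leading term of the $j$th cumulant of $\beta$. Set
$$
u_0=U(k_1),\qquad\gamma_j=\frac1K\sum_i\Big(\frac{d_i}{1+u_0d_i}\Big)^j,\qquad\tilde\gamma_j=\frac1K\sum_k\Big(\frac{p_k}{1+k_1p_k}\Big)^j .
$$
Differentiating (3) gives
$$
k_2=\frac{\gamma_2}{\Delta},\qquad k_3=\frac{2(\gamma_3-\gamma_2^3\tilde\gamma_3)}{\Delta^3},\qquad\Delta=1-\gamma_2\tilde\gamma_2\in(0,1]. \tag{6}
$$
Thus $k_1,k_2,k_3$ are the three quantities of [1, Thm. 1].

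### B. The generalized Gamma approximation

The law fitted in [1], [5] is that of a variable $\beta_G\ge0$ with
$$
\log\mathbb Ee^{-Ks\beta_G}=-K\int_0^sk_1\Big(1+\frac{\xi k_2}{k_1}v\Big)^{-1/\xi}dv,\qquad\xi=\frac{k_1k_3}{k_2^2}-1. \tag{7}
$$
By (5) and the Cauchy–Schwarz inequality, $\xi\ge1$. Setting $\xi=1$ instead gives the two-moment Gamma approximation.

### C. General rules

An *$m$-moment rule* is any function of $(N,K,k_1,\dots,k_m)$. Its output is a predicted outage curve $\widehat F$ or a predicted BER $\widehat B$. No continuity or computability is required. For a class $\mathcal C$ of channels and $0<\theta<1$, the best possible errors are
$$
\begin{aligned}
\mathcal E^{\rm out}_m&=\inf_{\text{rules}}\ \sup_{\mathcal C}\ \sup_x\big|\mathbb P(\beta\le x)-\widehat F(x)\big|,\\
\mathcal E^{\rm BER}_m&=\inf_{\text{rules}}\ \sup_{\mathcal C}\big|\mathbb E\psi(\beta)-\widehat B\big|,\\
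\mathcal E^{\rm tail}_m(\theta)&=\inf_{\text{rules}}\ \sup_{\mathcal C}\big|\log\mathbb P(\beta\le\theta cL)-\log\widehat F(\theta cL)\big|.
\end{aligned}
$$
The threshold $\theta cL$ is a fraction $\theta$ of the largest possible mean SNR.

## IV. Optimal Accuracy

### A. Assumptions

Fix constants $0<c_-\le c_+$, $0<\ell<L$ and $\Pi>0$, and suppose $c_-\le N/K\le c_+$. The class $\mathcal C$ consists of the $N\times K$ channels satisfying the following conditions.

**Assumption 1.** $\|\mathbf D\|\le L$ and $\|\mathbf P\|\le\Pi$.

**Assumption 2.** $\frac1N\mathrm{Tr}\,\mathbf D\ge\ell$.

In [1], the mean power $\bar p=\frac1K\mathrm{Tr}\,\mathbf P$ is also bounded below. Our upper bounds do not need this.

The symbols $O(\cdot)$, $\lesssim$, $\asymp$ and $C$ involve constants that depend only on $c_\pm,\ell,L,\Pi$, and on $\theta$ or $\tau$ where these occur. In particular they do not depend on $m$.

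### B. Main results

**Theorem 1.** *Under Assumptions 1 and 2, there is $\kappa>0$ such that the following hold for all large $K$ and all $1\le m\le\kappa K$.*

1. *Outage probability:* $\quad\mathcal E_m^{\rm out}\asymp K^{-\min(m-1,\,2)/2}$.
2. *BER:* $\quad\mathcal E_m^{\rm BER}\asymp K^{-\min(m,\,2)}$.
3. *Uniformly on $\mathcal C$, the generalized Gamma law has outage error $O(K^{-1})$ and BER error $O(K^{-2})$. The Gamma law also has BER error $O(K^{-2})$.*

*The same holds if $\mathcal C$ is restricted by $\bar p\ge\tau$, for a small enough constant $\tau>0$.*

**Theorem 2.** *Fix $0<\theta<1$ and put $r=\frac{1-\sqrt\theta}{1+\sqrt\theta}$. Under Assumptions 1 and 2, there is $\kappa>0$ such that, for all large $K$ and all $1\le m\le\kappa K$,*
$$
\mathcal E_m^{\rm tail}(\theta)\asymp1+\frac{Kr^m}{m^2}.
$$

**Remark 1.** Every three-moment rule therefore misses some tail probability by a factor exponential in $K$. The number of moments needed for a bounded factor is
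$$
\frac{\log K-2\log\log K}{\log(1/r)}+O(1).
$$
Even $\kappa K$ moments do not give a vanishing relative error.

For fixed $m$, the obstruction occurs at every channel with non-negligible interference.

**Theorem 3.** *Fix $m\ge1$ and $\tau>0$. For $K$ large enough, depending on $m$ and $\tau$, every channel of $\mathcal C$ with $\bar p\ge\tau$ shares $k_1,\dots,k_m$ with an interference-free channel $(\widehat{\mathbf D},\mathbf 0)$ of the same size, with $\|\widehat{\mathbf D}\|\le L$. Their SNRs satisfy*
$$
\sup_x\big|\mathbb P(\beta\le x)-\mathbb P(\hat\beta\le x)\big|\gtrsim K^{-1}.
$$

The quantity that the asymptotic moments miss is $V=\mathrm{var}(\mathrm{Tr}\,\mathbf M)$. Let $H_j$ denote the monic Hermite polynomials orthogonal with respect to $\phi$.

**Proposition 1.** *Uniformly on $\mathcal C$, for large $K$, we have $\bar p^{\,2}\lesssim V\lesssim\|\mathbf P\|$. Moreover, uniformly in $y$,*
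$$
\mathbb P\Big(\beta\le k_1+y\sqrt{\tfrac{k_2}K}\Big)=\Phi(y)-\phi(y)\bigg[\frac{k_3H_3(y)}{6k_2^{3/2}\sqrt K}+\frac1K\Big(\frac{Vy}{2k_2}+\frac{k_4H_3(y)}{24k_2^2}+\frac{k_3^2H_5(y)}{72k_2^3}\Big)\bigg]+O(K^{-3/2}), \tag{8}
$$
*and, with $\psi$ and its derivatives evaluated at $k_1$,*
$$
\mathbb E\psi(\beta)=\psi+\frac{k_2\psi''}{2K}+\frac1{K^2}\Big(\frac{V\psi''}2+\frac{k_3\psi'''}6+\frac{k_2^2\psi^{(4)}}8\Big)+O\Big(\frac{\|\mathbf P\|^3}{K^2}+\frac1{K^3}\Big). \tag{9}
$$
*Both expansions hold for $\beta_G$, with $V$ replaced by $0$ and $k_4$ by $(1+\xi)(1+2\xi)k_2^3/k_1^2$.*

**Remark 2.** Take $y=\sqrt3$, where $H_3$ vanishes. Then (8) shows that the generalized Gamma outage error has exact order $1/K$ on every channel of $\mathcal C$ with $\bar p\ge\tau$. It also shows that $k_1,\dots,k_4$ together with the single number $V$ give error $O(K^{-3/2})$.

**Remark 3.** The constants are not optimized. The results make no claim about the small arrays simulated in [1], or about unbounded input SNR.

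## V. Two Examples

### A. Interference disguised as correlation

Let $K_1=\lfloor\min(N,K)/2\rfloor$, $c_1=K_1/K$ and $c_2=c-c_1$. Fix a small $p>0$. Let $\mathbf P_1$ give power $p$ to the first $K_1$ interferers and zero to the others. Let $\mathbf P_2$ give power zero to the first $K_1$ and $p^5$ to the others. The only role of $\mathbf P_2$ is to keep $\bar p$ positive.

**Proposition 2.** *For every small enough $p>0$ there is $\kappa>0$ such that, for large $K$, the class $\mathcal C$ contains channels $(\mathbf D,\mathbf P_1+\mathbf P_2)$ and $(\widehat{\mathbf D},\mathbf P_2)$ with the same $k_j$ for all $j\le\kappa K$. Their first moment is $k_1=cL(1-O(p))$.*

The construction starts from a model. In the coordinate $y=1/\lambda-1/L$, let $\mu$ consist of an atom of mass $c_1$ at $y=0$ and the density $c_2p/(\pi\sqrt y\,(y+p^2))$ on $y>0$. Equivalently,
$$
g(u)=\frac{c_1}w+\frac{c_2}{\sqrt w(\sqrt w+p)},\qquad w=u+\frac1L. \tag{10}
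$$
Let $\nu_1$ be the measure (4) of the model $(\mu,\mathbf P_1)$. Then $(\mu,\mathbf P_1+\mathbf P_2)$ and $(\nu_1,\mathbf P_2)$ share all their asymptotic moments.

It remains to replace $\mu$ and $\nu_1$ by $N$ equal atoms each. A density that vanishes like a square root at an endpoint, as Marčenko–Pastur densities usually do, allows only about $N^{1/3}$ moments to be preserved [9]. This is why the atom of $\mu$ has exactly the mass $K_1/K$. That choice makes the density of $\nu_1$ blow up at $\lambda=L$, and linearly many moments survive.

**Remark 4.** The linear order is optimal for pairs of this form: they cannot share $2N$ moments (Appendix III). We do not determine the minimax errors for $m>\kappa K$.

### B. Chebyshev channels

Let $n=m+1$, and let $T_n$ be the Chebyshev polynomial of the first kind. For a small constant $\eta>0$, set
$$
p=\frac\eta{nL},\qquad A=\frac L{1+pL},\qquad B=\Big\lfloor\frac{\eta N}{n^2}\Big\rfloor .
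$$
The polynomials $T_n(1-2a/A)\pm1$ each have $n$ roots in $[0,A]$, counted with multiplicity. Let $(a_i^\pm)_{i\le N}$ consist of $B$ copies of these roots, completed by copies of $A$.

The two polynomials differ only in their constant term. By Newton's identities, their roots have equal power sums up to order $m$, and different power sums of order $n$. Define
$$
k_1=\frac1K\sum_ia_i^\pm,\qquad u_0=\frac p{1+pk_1},\qquad d_i^\pm=\frac{a_i^\pm}{1-u_0a_i^\pm}\in[0,L].
$$
Since $d_i^\pm\ge a_i^\pm$ and $k_1\ge cL(1-2\eta/n)$, both channels $(\mathbf D^\pm,p\mathbf I)$ lie in $\mathcal C$ for small $\eta$.

We have $g^\pm(u_0+v)=\frac1K\sum_ia_i^\pm/(1+va_i^\pm)$. Hence $k_1$ solves (3) at $s=0$ for both channels, and implicit differentiation shows that they share $k_1,\dots,k_m$.

## Appendix I. Proof of Theorem 1

### A. Notations

Throughout, $K$ is large. Write $\mathring Y=Y-\mathbb EY$, let $\mathbf z_k$ be the columns of $\mathbf Z$, and put
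$$
\mathbf M(s)=\mathbf M(\mathbf I+s\mathbf M)^{-1},\qquad X(s)=\mathrm{Tr}\log(\mathbf I+s\mathbf M),\qquad F(s)=\int_0^s\delta(v)\,dv .
$$
Given $\mathbf Z$, the variable $K\beta$ is a sum of independent exponentials whose means are the eigenvalues $\lambda_i\in[0,L]$ of $\mathbf M$. Therefore
$$
\mathbb Ee^{-Ks\beta}=\mathbb Ee^{-X(s)},\qquad\mathrm{Re}\,s>-1/L. \tag{11}
$$
Note that $k_1\ge g(\Pi)\gtrsim1$. In matrix computations we may assume by continuity that $\mathbf D$ is invertible, so that $\mathbf M(s)=(\mathbf D^{-1}+s\mathbf I+\mathbf W)^{-1}$.

### B. Mathematical tools

We use three standard facts about a function $Y$ of $\mathbf Z$:

- Integration by parts: $\mathbb E[Z_{ik}Y]=\mathbb E[\partial Y/\partial\bar Z_{ik}]$.
- The Poincaré–Nash inequality: $\mathrm{var}\,Y\lesssim\mathbb E\|\nabla Y\|^2$.
- Gaussian concentration: $\log\mathbb Ee^{t\mathring Y}\lesssim t^2\sup\|\nabla Y\|^2$ for real $Y$ and $t$.

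**Lemma 1.** *Let $p=\|\mathbf P\|$ and $Y=\mathrm{Tr}f(\mathbf M)$, with $f\in C^1[0,L]$ real. Uniformly on $\mathcal C$:*

1. *$\log\mathbb Ee^{t\mathring Y}\lesssim p\,t^2\|f'\|_\infty^2$ for all real $t$.*
2. *For fixed $S\ge0$, $\frac1K\mathbb E\,\mathrm{Tr}\,\mathbf M(s)=\delta(s)+O(p^3K^{-2})$ on a fixed complex neighborhood of $[0,S]$.*
3. *If $f'\ge0$, then $\mathrm{var}\,Y\gtrsim\bar p^{\,2}(\min f')^2$.*

*Proof.* 1) We have $\partial Y/\partial\bar{\mathbf Z}=-K^{-1}f'(\mathbf M)\mathbf M^2\mathbf Z\mathbf P$. Its squared Frobenius norm is at most $pL^2\|f'\|_\infty^2K^{-1}\mathrm{Tr}(\mathbf{MWM})$. Since $\mathbf{MWM}\le\mathbf M$, Gaussian concentration gives the claim.

2) We follow [7], keeping track of $p$. Replacing $\mathbf D$ by $\mathbf D(\mathbf I+s_1\mathbf D)^{-1}$ shifts $s$ by $s_1$ and changes $\ell$ by a bounded factor. So it suffices to treat small $|s|$. Let
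$$
\mathbf G=\mathbf M(s),\quad\tilde G_k=p_k-\frac{p_k^2}K\mathbf z_k^*\mathbf G\mathbf z_k,\quad\alpha=\frac1K\mathrm{Tr}\,\mathbf G,\quad\tilde\alpha=\frac1K\sum_k\tilde G_k .
$$
We have $\partial(\mathbf z_k^*\mathbf G)_i/\partial\bar Z_{ik}=G_{ii}(1-p_k\mathbf z_k^*\mathbf G\mathbf z_k/K)$. Integration by parts then gives
$$
\mathbb E\big[G_{ii}(d_i^{-1}+s+\tilde\alpha)\big]=1,\qquad\mathbb E\big[\tilde G_k(1+p_k\alpha)\big]=p_k .
$$
The means $t=\mathbb E\alpha$ and $\tilde t=\mathbb E\tilde\alpha$ are within $O(|s|)$ of their nonnegative values at $s=0$. Hence $a_i=d_i/(1+d_i(s+\tilde t))$ and $b_k=p_k/(1+p_kt)$ are bounded. With $\mathrm{cov}(Y,Y')=\mathbb E[\mathring Y\mathring Y']$, we obtain
$$
t=g(s+\tilde t)-\mathrm{cov}\Big(\frac1K\sum_ia_iG_{ii},\tilde\alpha\Big),\qquad
\tilde t=U(t)-\mathrm{cov}\Big(\frac1K\sum_kb_k\tilde G_k,\alpha\Big).
$$

The variable $\zeta=1+\|\mathbf Z\|/\sqrt K$ has bounded moments of every order. The derivative of $\mathbf W$ in a direction of unit Frobenius norm has trace norm at most $2p\zeta$. So for any bounded weights, $\sum_ia_iG_{ii}$ has gradient $O(p\zeta)$ and $\sum_kb_k\tilde G_k$ has gradient $O(p^2\zeta^3)$. By the Poincaré–Nash inequality both covariances are $O(p^3K^{-2})$. Thus
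$$
\Lambda_s(t)=O(p^3K^{-2}),\qquad\text{where }\Lambda_s(x)=x-g(s+U(x)).
$$

If $\mathbf P\ne\mathbf 0$, then $1/U$ is concave on $[0,\infty)$, and $y\mapsto g(1/y)$ is concave and increasing. So $\Lambda_0$ is convex, as it also is when $\mathbf P=\mathbf 0$. Moreover $\Lambda_0(0)\le-g(\Pi)$ and $\Lambda_0(k_1)=0$. It follows that $|\Lambda_0(x)|\gtrsim|x-k_1|$ for $x\ge0$, and that $\Delta=\Lambda_0'(k_1)\gtrsim1$.

The first bound gives $t=k_1+O(|s|+K^{-2})$. The second gives $\mathrm{Re}\,\Lambda_s'\gtrsim1$ on a fixed disc about $k_1$, for small $|s|$. By the implicit function theorem, $\delta(s)$ extends analytically with values in this disc. Hence $|t-\delta(s)|\lesssim|\Lambda_s(t)|$.

3) Integration by parts gives
$$
-\mathrm{cov}(Y,\mathrm{Tr}\,\mathbf Z\mathbf Z^*)=\mathbb E\,\mathrm{Tr}\big(f'(\mathbf M)\mathbf M^2\mathbf W\big)\ge\frac{\min f'}K\sum_kp_k\frac{(\mathbb E\,\mathbf z_k^*\mathbf M\mathbf z_k)^2}N,
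$$
where the last step is the Cauchy–Schwarz inequality.

Let $\mathbf M_k\ge\mathbf M$ be obtained by setting $p_k=0$, and let $\beta_k=\mathbf z_k^*\mathbf M_k\mathbf z_k/K$. Then $\mathbb E\beta_k\gtrsim1$ by 2), and $\mathbb E\beta_k^2\lesssim1$. Hence
$$
\frac1K\mathbb E\,\mathbf z_k^*\mathbf M\mathbf z_k=\mathbb E\frac{\beta_k}{1+p_k\beta_k}\ge\frac{(\mathbb E\beta_k)^2}{\mathbb E[\beta_k(1+\Pi\beta_k)]}\gtrsim1 .
$$
The covariance therefore has modulus $\gtrsim K\bar p\min f'$. Since $\mathrm{var}(\mathrm{Tr}\,\mathbf Z\mathbf Z^*)=NK$, the claim follows. ∎

The convexity argument gives uniqueness in (3) and $\Delta>0$ for every model. To get (4), apply 2) to growing channels that approximate the model, and take a weak limit of the mean eigenvalue measures of $\mathbf M$. By (4), $k_j\asymp1$ for each fixed $j$, and $|\delta'|\asymp1$ on $[0,S]$.

**Lemma 2** (cf. [8], [9]). *Suppose a probability measure on a compact interval dominates $\varepsilon$ times the arcsine law of that interval. Then for every $N\ge7m/\varepsilon$, there are $N$ points of the interval, not necessarily distinct, whose empirical measure has the same first $m$ moments.*

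For measures with a density this is [9, Cor. 4.2], with an empty exceptional set. The general case follows by weak approximation and compactness of the set of nodes.

### C. Proof of Proposition 1

The bounds on $V$ follow from Lemma 1. By (11),
$$
\log\mathbb Ee^{-Ks\beta}=-KF(s)+h(s),\qquad h(s)=KF(s)-\mathbb EX(s)+\log\mathbb Ee^{-\mathring X(s)} .
$$
Apply Lemma 1-1) to the real and imaginary parts of $X(s)$. It gives $\mathbb Ee^{-\mathring X(s)}=1+O(|s|^2)$ near $0$. Since $X'(s)=\mathrm{Tr}\,\mathbf M(s)$, Lemma 1-2) gives $KF-\mathbb EX=O(\|\mathbf P\|^3/K)$. So $h$ is analytic and bounded on a fixed disc, with
$$
h(0)=0,\qquad h'(0)=O(\|\mathbf P\|^3/K),\qquad h''(0)=V+O(1/K).
$$

*BER.* The $j$th cumulant of $\beta$ is $k_jK^{1-j}+(-K)^{-j}h^{(j)}(0)$. Hence $\mathbb E(\beta-k_1)=O(\|\mathbf P\|^3K^{-2})$. Up to $O(K^{-3})$, the moments of $\beta-k_1$ of orders $2,\dots,6$ are
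$$
\frac{k_2}K+\frac V{K^2},\qquad\frac{k_3}{K^2},\qquad\frac{3k_2^2}{K^2},\qquad0,\qquad0 .
$$
On $[0,\infty)$, the function $\psi$ differs from its fifth-order Taylor polynomial at $k_1$ by $O((x-k_1)^6)$. This proves (9).

*Outage.* Let $\chi$ be the characteristic function of $(\beta-k_1)\sqrt{K/k_2}$. For a small constant $\varepsilon$ and $|t|\le\varepsilon\sqrt K$, taking $s=-it/\sqrt{Kk_2}$ gives
$$
\log\chi(t)=-\frac{t^2}2+\frac{k_3(it)^3}{6k_2^{3/2}\sqrt K}+\frac1K\Big(\frac{k_4t^4}{24k_2^2}-\frac{Vt^2}{2k_2}\Big)+O\Big(\frac{|t|+|t|^5}{K^{3/2}}\Big).
$$
In this range, $\chi$ therefore differs from the Fourier–Stieltjes transform of the main terms of (8) by $O(K^{-3/2}|t|e^{-t^2/8})$.

For $|t|\ge\varepsilon\sqrt K$, we use $|\chi(t)|\le\mathbb E\prod_i(1+\varepsilon^2\lambda_i^2/k_2)^{-1/2}$. By Lemma 1, $\sum_i\lambda_i^2\ge(\mathrm{Tr}\,\mathbf M)^2/N\gtrsim K$ outside an event of probability $O(e^{-K^2/C})$. So $|\chi(t)|\le e^{-K/C}$. Esseen's smoothing inequality with cutoff $K^2$ now gives (8).

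*Generalized Gamma law.* By (7), the same argument applies to $\beta_G$ with $h=0$. For the large frequencies, note that for $y>0$
$$
-\log\big|\mathbb Ee^{-iKy\beta_G}\big|=Kk_1\int_0^y|1+ibv|^{-1/\xi}\sin\Big(\frac{\arctan bv}\xi\Big)dv,\qquad b=\frac{\xi k_2}{k_1}.
$$
Since $1\le\xi\lesssim1$, this increases with $y$ and is $\gtrsim K$ for $y\gtrsim1$. The argument also covers the Gamma law, with $k_3$ replaced by $2k_2^2/k_1$. ∎

### D. Proof of Proposition 2

In Steps 1 to 3, constants may depend on $p$. Call a measure on $[0,L]$ *thick* if, in the coordinate $y=1/\lambda-1/L$, it dominates $\varepsilon\,dy/(\sqrt y(1+y))$ for some $\varepsilon>0$ independent of $K$. The measure $\mu$ of (10) is thick.

*Step 1: two models with the same $\delta$.* Let $U_1,U_2$ be the functions (2) of $\mathbf P_1,\mathbf P_2$. The function of $\mathbf P_1+\mathbf P_2$ is $U_1+U_2$.

Let $\delta_1$ solve (3) for $(\mu,\mathbf P_1)$. By (4), $\delta_1$ is the function $g$ of $\nu_1$. So the solution for $(\nu_1,\mathbf P_2)$ satisfies
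$$
\delta=\delta_1(s+U_2(\delta))=g\big(s+U_2(\delta)+U_1(\delta)\big).
$$
This is the equation of $(\mu,\mathbf P_1+\mathbf P_2)$.

*Step 2: $\nu_1$ is thick.* For $z=s+1/L$ in the upper half-plane, put $x=\delta_1(s)=\int(y+z)^{-1}d\nu_1$. Then $\mathrm{Im}\,x<0$, so $w=z+c_1p/(1+px)$ is in the upper half-plane. Write $w=v^2$ with $0<\arg v<\pi/2$. By analytic continuation of (3),
$$
x=\frac{c_1}{v^2}+\frac{c_2}{v(v+p)},\qquad zx=\frac{c_2v}{v+p}+\frac{c_1}{1+px}. \tag{12}
$$
The first identity gives
$$
-\mathrm{Im}\,x\ge\frac{c_2\,p\,\mathrm{Im}\,v}{|v|^2|v+p|^2}. \tag{13}
$$

We claim that $\Omega=(-\mathrm{Im}\,x)|z|^{1/2}(1+|z|)$ is bounded below when $\arg z$ is close enough to $\pi$, uniformly in $|z|$, $c_1$ and $c_2$. Otherwise there is a sequence with $\arg z\to\pi$ and $\Omega\to0$. Passing to a subsequence, $c_1$ and $c_2$ have positive limits and one of four cases occurs.

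- *$v\to\infty$.* Then $x\to0$ and $z=v^2+O(1)$, so $\arg v\to\pi/2$. By (13), $\Omega$ is bounded below.
- *$v\to0$.* By (12), $x\sim c_1v^{-2}$ and $z\sim c_2v^3/(c_1p)$, so $\arg v\to\pi/3$. Then $\Omega\asymp|v|^{-1/2}\to\infty$.
- *$v$ has a positive real limit.* By (12), so do $x$ and $z$. This contradicts $\arg z\to\pi$.
- *$v$ has a finite limit with positive imaginary part.* Then $x$ has a finite limit with $\mathrm{Im}\,x<0$. Both terms of $zx$ in (12) have limits with positive imaginary part. So $z$ has a finite nonzero limit, and $\Omega$ has a positive limit.

Each case is a contradiction, which proves the claim. Stieltjes inversion then shows that $\nu_1$ is thick.

*Step 3: discretization.* Take either model of Step 1, and let $u_0=U(k_1)\in[0,\Pi]$. The map $a=\lambda/(1+u_0\lambda)$ sends $[0,L]$ onto $[0,A]$, where $A=L/(1+u_0L)$, and it satisfies $1/a-1/A=y$. In this coordinate the arcsine law of $[0,A]$ is
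$$
\frac{\sqrt A\,dy}{\pi\sqrt y\,(1+Ay)} .
$$
So the image of a thick measure dominates a fixed multiple of it.

Lemma 2 gives $a_1,\dots,a_N\in[0,A]$ which, with weights $1/K$, match the first $m=\lfloor\kappa K\rfloor$ moments of this image. Put $d_i=a_i/(1-u_0a_i)\in[0,L]$.

Now $g(u_0+v)$ is the integral of $a/(1+va)$. Hence the functions $g$ of the model and of the channel agree at $u_0$, together with their first $m-1$ derivatives. So $k_1$ solves (3) for the channel, and implicit differentiation gives the same $k_2,\dots,k_m$.

*Step 4: membership in $\mathcal C$.* Since $U_1+U_2\le p$, formula (10) gives $cL\ge k_1\ge g(p)=cL(1-O(p))$. Both channels have $\frac1K\mathrm{Tr}\,\mathbf D\ge k_1$, so Assumption 2 holds for small $p$. ∎

### E. End of proof of Theorem 1

Proposition 1 gives item 3 and the upper bounds. For $m\ge3$ use the generalized Gamma law, and for $m=2$ the Gamma law. For $m=1$ use $\widehat B=\psi(k_1)$; the outage bound is then trivial.

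A rule gives the same answer on two channels that share $k_1,\dots,k_m$. Its error on one of them is therefore at least half their difference.

Take the pair of Proposition 2, and mark the second channel with a hat. We have $V\gtrsim p^2$ and $\widehat V\lesssim p^5$, with constants independent of $p$. Also
$$
\psi''(x)=\frac{(1+x)e^{-x/2}}{4\sqrt{2\pi}\,x^{3/2}},
$$
so $\psi''(k_1)\asymp1$. By (8) at $y=1$ and by (9), the outage probabilities and the BERs differ, up to sign, by
$$
\frac{\phi(1)(V-\widehat V)}{2k_2K}+O(K^{-3/2})\qquad\text{and}\qquad\frac{\psi''(k_1)(V-\widehat V)+O(p^3)}{2K^2}+O(K^{-3}).
$$
Fixing $p$ small gives $\mathcal E_m^{\rm out}\gtrsim K^{-1}$ and $\mathcal E_m^{\rm BER}\gtrsim K^{-2}$ for all $m\le\kappa K$.

For $m=1,2$, take the Chebyshev channels. Here $B\asymp K$, so $|\gamma_{m+1}^+-\gamma_{m+1}^-|\asymp1$, while the $\tilde\gamma_j$ agree. By (6), $|k_{m+1}^+-k_{m+1}^-|\gtrsim1$. Then (8) and (9) give
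$$
\mathcal E_1^{\rm out}\gtrsim1,\qquad\mathcal E_2^{\rm out}\gtrsim K^{-1/2},\qquad\mathcal E_1^{\rm BER}\gtrsim K^{-1}.
$$
All the channels used have $\bar p$ bounded below, which proves the last assertion. ∎

## Appendix II. Proof of Theorem 2

### A. A uniform tail estimate

Put $x=\theta cL$ and $I=\max_{s\ge0}[F(s)-sx]$. If $k_1\le x$, then $I=0$. Otherwise the maximizer $s$ solves $\delta(s)=x$, and $s\le S:=1/(\theta L)$. Let
$$
J(y)=\int_0^\infty e^{-yv}\phi(v)\,dv\asymp\frac1{1+y},\qquad y\ge0 .
$$

**Lemma 3.** *Uniformly over the channels of $\mathcal C$ with $k_1>x$,*
$$
\mathbb P(\beta\le x)=(1+o(1))\,e^{-KI}J\big(s\sqrt{K|\delta'(s)|}\big)\,\mathbb Ee^{-\mathring X(s)}. \tag{14}
$$
*Uniformly over all of $\mathcal C$,*
$$
\log\mathbb P(\beta\le x)=-KI-\tfrac12\log(1+KI)+O(1). \tag{15}
$$

*Proof.* Exponential tilting gives
$$
\mathbb P(\beta\le x\mid\mathbf Z)=e^{Ksx-X(s)}\,\mathbb E\big[e^{s(Y-Kx)}\mathbf 1_{Y\le Kx}\mid\mathbf Z\big],
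$$
where $Y$ is a sum of independent exponentials with means $\lambda_i/(1+s\lambda_i)$.

The conditional mean and variance of $Y$ are $\mathrm{Tr}\,\mathbf M(s)$ and $\mathrm{Tr}\,\mathbf M(s)^2$. By Lemma 1 and Cauchy's formula, they lie within $K^{1/4}$ of $Kx$ and of $\sigma^2=K|\delta'(s)|$, outside an event of probability $O(e^{-\sqrt K/C})$.

Off that event, the conditional characteristic function of $(Y-Kx)/\sigma$ tends to $e^{-t^2/2}$ and is bounded by $(1+t^2/(CK))^{-K/C}$. So its density tends to $\phi$ in sup norm, hence also in $L^1$, uniformly in the channel and in $\mathbf Z$. The conditional expectation above is thus
$$
J(s\sigma)+o\Big(\frac1{1+s\sigma}\Big)=(1+o(1))J(s\sigma).
$$

Lemma 1 also gives $\mathbb EX(s)=KF(s)+O(1/K)$ and $\mathbb Ee^{-2\mathring X(s)}\lesssim1$. By the Cauchy–Schwarz inequality, the exceptional event is negligible. This proves (14).

For (15), use $1\le\mathbb Ee^{-\mathring X(s)}\lesssim1$ and $I=\int_0^s(\delta(t)-\delta(s))\,dt\asymp s^2$. When $k_1\le x$, (8) gives $\mathbb P(\beta\le x)\ge\frac12-o(1)$. ∎

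We shall use the function $R(y)=\frac{\sqrt{1+y}-1}{\sqrt{1+y}+1}$. It satisfies $R(1/\theta-1)=r$, $R'\asymp1$ on $[0,1/\theta]$, and
$$
2\,T_n(1+2/y)=R(y)^n+R(y)^{-n}.
$$

### B. Upper bound

Let two channels of $\mathcal C$ share $k_1,\dots,k_m$, and put $\varepsilon=1-k_1/(cL)$. Let $q(\lambda)=(L-\lambda)T_m(1-2\lambda/L)$. For $t>0$, the function
$$
\lambda\mapsto\frac{1-q(\lambda)/q(-1/t)}{1+t\lambda}
$$
is a polynomial of degree $m$, so it has the same integral under $\nu$ and $\hat\nu$. Also $\int|q|\,d\nu\le\int(L-\lambda)\,d\nu=cL\varepsilon$, and likewise for $\hat\nu$. Since $t\delta(t)=c-\int(1+t\lambda)^{-1}d\nu$, we get
$$
|\delta(t)-\hat\delta(t)|=\frac1{t\,q(-1/t)}\bigg|\int\frac{q(\lambda)}{1+t\lambda}\,d(\nu-\hat\nu)\bigg|\le4cL\varepsilon\,R(tL)^m. \tag{16}
$$

If $k_1\le x$, then $I=\hat I=0$. Otherwise Jensen's inequality gives $x=\delta(s)\le k_1/(1+sk_1/c)$. So both maximizers satisfy
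$$
sL\le\frac1\theta-\frac1{1-\varepsilon}\le\frac1\theta-1-\varepsilon,
$$
and hence $R(sL)\le re^{-\varepsilon/C}$. Integrating (16) up to the larger maximizer yields
$$
|I-\hat I|\lesssim\frac{\varepsilon e^{-m\varepsilon/C}r^m}m\lesssim\frac{r^m}{m^2}.
$$
Consider the rule that returns the outage probability of some channel of $\mathcal C$ with the given moments. By (15), its error is $O(1+Kr^m/m^2)$.

### C. Lower bound

*The constant term.* Take the pair of Proposition 2, with $p$ so small that $k_1\ge(1+\theta)cL/2$. Both maximizers are then $\asymp1$, with constants independent of $p$.

By (16), $\delta-\hat\delta$ is exponentially small in $K$ on $[0,S]$. The second derivatives are bounded, so $\delta'-\hat\delta'\to0$ as well. Hence the factors $e^{-KI}J(\cdot)$ in (14) have ratio tending to $1$.

For the remaining factor, use $e^{-y}\ge1-y+y^2/(2+|y|)$, valid for all real $y$. With Lemma 1, the first channel satisfies
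$$
\mathbb Ee^{-\mathring X}-1\ge\frac{(\mathbb E\mathring X^2)^2}{\mathbb E[\mathring X^2(2+|\mathring X|)]}\gtrsim p^4 .
$$
For the second channel, Lemma 1-1) gives $\mathbb Ee^{-\mathring X}-1\lesssim p^5$. Fixing $p$ small, we obtain
$$
\mathcal E_m^{\rm tail}(\theta)\gtrsim1\qquad(m\le\kappa K). \tag{17}
$$

*The geometric term.* Take the Chebyshev channels, with $\eta$ small enough that $k_1>x$. Put $\Theta^\pm(v)=\sum_i\log(1+va_i^\pm)$, so that $(\Theta^\pm)'(v)=Kg^\pm(u_0+v)$.

By (3), the inverse function of $\delta$ is $g^{-1}-U$. Hence $I=\int_x^{k_1}(g^{-1}-U)$, that is,
$$
KI^\pm=\max_{v\ge0}\big[\Theta^\pm(v)-Kvx\big]+K\int_x^{k_1}\big(u_0-U(y)\big)dy .
$$
The last term is the same for both channels. Let $v$ be the maximizer for the minus sign. Evaluating the two defining polynomials at $a=-1/v$ gives
$$
K(I^+-I^-)\ge\Theta^+(v)-\Theta^-(v)=B\log\frac{T_n(1+\frac2{vA})+1}{T_n(1+\frac2{vA})-1}\ge2B\,R(vA)^n .
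$$
At least $N(1-\eta/n)$ of the $a_i^-$ equal $A$, so $x\ge c(1-\eta/n)A/(1+vA)$. This gives $1+vA\ge(1-2\eta/n)/\theta$. For small $\eta$, it follows that
$$
R(vA)^n\ge r^n(1-C\eta/n)^n\gtrsim r^m .
$$
Since $B\ge\eta N/n^2-1$, formula (15) yields
$$
\mathcal E_m^{\rm tail}(\theta)\ge\frac{Kr^m}{Cm^2}-C .
$$
Together with (17), this proves the lower bound. ∎

## Appendix III. Proof of Theorem 3

**Lemma 4.** *If the power distribution of a model is not concentrated at $0$, then $\nu$ has infinite support.*

*Proof.* Write $U(x)=\int(x+y)^{-1}\varpi(dy)$, where the nonzero measure $\varpi$ is the distribution of the inverses of the nonzero powers. Choose $y_0>0$ with
$$
\liminf_{\eta\downarrow0}\eta^{-1}\varpi([y_0-\eta,y_0+\eta])>0 .
$$
This holds at $\varpi$-almost every point.

Suppose $\nu$ has finite support. Then $\delta$ is rational, and to the left of its poles it decreases from $0$ to $-\infty$. So there is a real $s_1$ with $\delta(s_1)=-y_0$ and $\delta'(s_1)<0$.

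Take $s=s_1+i\eta$ with $\eta\downarrow0$. By the choice of $y_0$, the point $u=s+U(\delta(s))$ stays in a half-plane $\mathrm{Im}\,u\ge\varepsilon>0$. On this half-plane, $g$ has negative imaginary part and tends to $0$ at infinity. So $g(u)$ cannot tend to $-y_0$. This contradicts the analytic continuation of (3). ∎

*Proof of Theorem 3.* We may assume $m\ge4$. Suppose no suitable $\widehat{\mathbf D}$ exists along some sequence of channels with $K\to\infty$. Pass to a subsequence along which $c$, $\mu$, $\nu$ and the power distribution converge. The limits satisfy (2)–(4), and the limiting mean power is at least $\tau$.

By Lemma 4, every nonzero polynomial that is nonnegative on $[0,L]$ has positive integral under the limit of $\nu/c$. So the first $m$ moments of this limit lie in the interior of the convex set of moment vectors of probability measures on $[0,L]$.

Therefore, for some $\varepsilon>0$ and all large $K$ in the subsequence, $\nu/c$ has the same first $m$ moments as a probability measure that dominates $\varepsilon$ times the arcsine law. Lemma 2 gives $\hat d_1,\dots,\hat d_N\in[0,L]$ with these moments. When $\mathbf P=\mathbf 0$ we have $\nu=\mu$, so $(\widehat{\mathbf D},\mathbf 0)$ has the required $k_1,\dots,k_m$. This is a contradiction.

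Finally, $\frac1K\mathrm{Tr}\,\widehat{\mathbf D}=k_1\gtrsim1$, so Proposition 1 applies to $(\widehat{\mathbf D},\mathbf 0)$ with a smaller $\ell$. Since $V\gtrsim\tau^2$ and $\widehat V=0$, formula (8) at $y=1$ completes the proof. ∎

*Proof of Remark 4.* By Step 1 of Appendix I-D, the channel $(\mathbf D,\mathbf P_1+\mathbf P_2)$ has the same $\delta$ as $(\nu',\mathbf P_2)$, where $\nu'$ is the measure (4) of $(\mathbf D,\mathbf P_1)$.

Suppose it shares $2N$ moments with $(\widehat{\mathbf D},\mathbf P_2)$. The map $s\mapsto s+U_2(\delta(s))$ has nonzero derivative at $0$. So by (3), the images of $\nu'$ and $\hat\mu$ under $\lambda\mapsto\lambda/(1+u_0\lambda)$ share $2N$ moments. Integrating the square of the polynomial that vanishes at the $N$ atoms of the second image shows that $\nu'$ has finite support. This contradicts Lemma 4. ∎
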